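# When Does Heterogeneity Always Help in Distributed Learning? A Classification of the Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kavian, Chor, Sefidgaran and Zaidi found generalization bounds for one-round model averaging that improve when a fixed test distribution is split unevenly among the clients. We ask for which losses the generalization error itself has this property. We consider empirical risk minimizers, in any dimension, for smooth losses with sufficiently rich gradients. Heterogeneity never increases the leading term of the error if and only if the loss is a Bregman divergence and each local model is a sample mean. Equivalently, averaging must reproduce centralized training exactly. For every other analytic loss in this class, a dense set of test distributions has both harmful and helpful splits arbitrarily close to the homogeneous one. We then determine the Bregman divergences for which heterogeneity is harmless at every sample size. On $\mathbb R^d$, only quadratic losses remain. Finally, we derive an asymptotic formula for the 0-1 generalization error of distributed support vector machines (D-SVM). It shows that every test distribution satisfying mild density conditions has both harmful and helpful splits.

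## I. Introduction

In one-round federated learning, each of $K$ clients fits a model to $n$ samples from its own distribution $\mu_k$, and a server averages the models. Kavian et al. [1] proposed a fair way to measure the effect of heterogeneity in this system. They compare $(\mu_1,\dots,\mu_K)$ with $(\bar\mu,\dots,\bar\mu)$, where $\bar\mu=\frac1K\sum_k\mu_k$, so that the test distribution stays fixed. Their upper bounds for D-SVM are smaller in the heterogeneous case, and their experiments suggest that the effect extends to other algorithms. The stability bounds of [2] point the other way.

A comparison of upper bounds cannot determine the sign of the effect. We therefore ask:

> *For which losses is the homogeneous split the worst one for generalization, whatever the test distribution?*

### A. Main contributions

- We answer the question for smooth losses with rich gradients (Theorem 2). To leading order, the property characterizes mean estimation under a Bregman divergence. Centralized training, in contrast, has the property for every smooth, well-posed loss (Theorem 1).
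- For all other analytic losses in this class, the homogeneous split is a saddle point for a dense set of test distributions (Theorem 3). This covers regularized logistic, exponential and least-squares classification.
- We give a necessary and sufficient condition for a Bregman divergence to have the property at every sample size (Theorem 4). Among power divergences, it selects exactly the range from the squared loss to the Itakura–Saito loss.
- For D-SVM, trained with the hinge loss and evaluated with the 0-1 loss, every sufficiently regular test distribution is a saddle (Theorems 5 and 6).

### B. Relation to prior art

The closest work is [1], whose comparison and definition of generalization error we adopt. The results of [1]–[5] are upper bounds. Bregman divergences appear in [3], [4] as a sufficient assumption for improved bounds, whereas here they arise as a necessary condition. Exact test errors have been computed for particular federated models, such as high-dimensional least squares [6]. We know of no earlier classification of losses by the sign of the heterogeneity effect.

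Our starting expansion is a standard calculation of Takeuchi type [7], and its centralized version is the variance reduction of stratified sampling [8]. Related expansions for the estimation error of averaging appear in [9]. Liu and Ihler [10] showed that a suitable combination of local maximum likelihood estimates is exact for full exponential families.

It is classical that losses minimized by a mean are Bregman divergences [11], [12]. Those results assume that the minimizer is a mean. Our main task is to deduce this from an inequality between generalization errors. Theorem 4 uses a pairwise averaging argument in the spirit of Hoeffding [13]. The SVM Hessian in Section VI is familiar from the Bahadur representation of [14].

### C. Notation

We write $\nu[f]=\int f\,d\nu$ and $\|x\|_A^2=x^\top Ax$. The set of finitely supported probability measures on the data space $\mathcal Z$ is $\mathcal P$, equipped with the total variation distance. Those supported in a finite set $A$ form the simplex $\mathcal P(A)$. A *direction* is a finitely supported signed measure of total mass zero. The symbol $\partial_u$ denotes the derivative in the model parameter along $u\in\mathbb R^d$.

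## II. System model and preliminaries

Let $\mathcal W\subseteq\mathbb R^d$ be open and convex. Until Section VI, the loss $\ell(z,\cdot)$ is $C^\infty$ on $\mathcal W$ for every $z$, and all data distributions lie in $\mathcal P$. A regularizer may be included in $\ell$, since it cancels in the generalization error. Put
$$g_w(z)=\nabla_w\ell(z,w),\qquad h_w(z)=\nabla_w^2\ell(z,w).$$

**Assumption 1 (Well-posedness).** For each $\mu\in\mathcal P$, the risk $\mu[\ell(\cdot,w)]$ has a unique minimizer $w(\mu)$, and $H(\mu)=\mu[h_{w(\mu)}]$ is positive definite. The map $w(\cdot)$ is continuous on each $\mathcal P(A)$.

**Assumption 2 (Richness).** For each $w\in\mathcal W$, no nonzero polynomial of degree at most three vanishes on $g_w(\mathcal Z)$.

Assumption 1 holds for strongly convex losses on $\mathbb R^d$. Assumption 2 holds whenever the sets $g_w(\mathcal Z)$ have interior points. Both hold for the Bregman divergences
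$$D_F(z,w)=F(z)-F(w)-\langle\nabla F(w),z-w\rangle,\qquad \mathcal Z=\mathcal W,$$
where $F$ is smooth and $\nabla^2F\succ0$.

By Assumption 1 and the implicit function theorem, $w(\cdot)$ extends smoothly, near each point of $\mathcal P(A)$, to signed measures on $A$. The extension solves $\nu[g_{w(\nu)}]=0$, so
$$Dw(\mu)[\xi]=-H(\mu)^{-1}\xi[g_{w(\mu)}].\tag{1}$$

Client $k$ draws $n$ independent samples from $\mu_k$, independently of the other clients. It forms their empirical measure $\hat\mu_k$ and returns $W_k=w(\hat\mu_k)$. The server outputs $\overline W=\frac1K\sum_kW_k$. The expected generalization error is
$$G_n(\mu_1,\dots,\mu_K)=\frac1K\sum_{k=1}^K\mathbb E\,(\mu_k-\hat\mu_k)[\ell(\cdot,\overline W)].\tag{2}$$
We write $G_n^{\rm cen}$ for the same quantity with $\overline W$ replaced by the centralized model $w(\frac1K\sum_k\hat\mu_k)$.

**Definition 1.** A *split* of $\mu$ is a tuple $(\mu_1,\dots,\mu_K)$ with average $\mu$. Its *effect* is
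$$\Delta=\lim_{n\to\infty}nK\big(G_n(\mu_1,\dots,\mu_K)-G_n(\mu,\dots,\mu)\big).$$
The split is *harmful* if $\Delta>0$ and *helpful* if $\Delta<0$. We call $\mu$ a *saddle* if, for every $K\ge2$ and $\epsilon>0$, it has both a harmful and a helpful split with $|d\mu_k/d\mu-1|\le\epsilon$ for all $k$.

## III. The sign of the effect: A warm up

Define
$$\Gamma(\mu,v)=\mu\big[g_v^\top H(\mu)^{-1}g_{w(\mu)}\big].$$
The following expansion, proved in Appendix A, shows in particular that $\Delta$ exists.

**Theorem 1.** Suppose Assumption 1 holds. Let $(\mu_k)$ be a split of $\mu$, and put $w=w(\mu)$ and $\bar w=\frac1K\sum_kw(\mu_k)$. Then
$$nK\,G_n=\frac1K\sum_k\Gamma(\mu_k,\bar w)+O(n^{-1/2}),\tag{3}$$
$$nK\,G_n^{\rm cen}=\Gamma(\mu,w)-\frac1K\sum_k\|\mu_k[g_w]\|^2_{H(\mu)^{-1}}+O(n^{-1/2}).\tag{4}$$

By (4), heterogeneity never hurts centralized training to leading order. Averaging behaves differently because each client inverts its own Hessian.

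For an example, take $d=1$, $K=2$ and $\ell(z,w)=\frac12(1-zw)^2+\frac12w^2$. Let $\mu_1=\frac13\delta_0+\frac23\delta_1$ and $\mu_2=\delta_a$, with $a\in\{\frac12,2\}$. Both clients have the optimal model $2/5$. Their Hessians are $H_1=5/3$ and $H_2=1+a^2$, and only the first client has gradient noise.

By (3), the ratio of the heterogeneous error to the homogeneous error tends to $(H_1+H_2)/(2H_1)$. This equals $7/8$ for $a=\frac12$ and $2$ for $a=2$. The supports are disjoint in both cases.

## IV. The sign of the effect: General losses

### A. Classification

**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent.

- (a) For some $K\ge2$, no split among $K$ clients is harmful.
- (b) For every $K\ge2$, no split among $K$ clients is harmful.
- (c) No $\mu\in\mathcal P$ is a saddle.
- (d) The averaged model equals the centralized model for all $n$, $K$ and all datasets.
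- (e) There is a map $\phi:\mathcal Z\to\mathbb R^d$ with $w(\mu)=\mu[\phi]$ for all $\mu\in\mathcal P$. Moreover, for $w$ in the interior of the convex hull of $\phi(\mathcal Z)$,
$$\ell(z,w)=c(z)-F(w)-\langle\nabla F(w),\phi(z)-w\rangle,\tag{5}$$
for some function $c$ and some smooth $F$ with $\nabla^2F\succ0$.

When these conditions hold, $\Delta=-\frac1K\sum_k\|\mu_k[g_{w(\mu)}]\|^2_{H(\mu)^{-1}}$.

Thus a guaranteed benefit from heterogeneity is always the benefit of stratified sampling. The opposite guarantee is impossible in this class, since helpful splits exist whether or not (c) holds.

The proof, in Appendices B and C, studies the second variation of $\Delta$ at the homogeneous split. This quadratic form vanishes on a subspace of finite codimension. If it is semidefinite, that subspace lies in its kernel, which turns the assumed inequality into identities. The identities force the Hessian of the loss to be a quadratic function of its gradient, and then an affine one. A final step integrates the resulting differential equation.

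Some richness assumption is needed. Take $\mathcal Z=\{0,1\}$ and $\ell(z,w)=\frac12(z-s(w))^2$, where $s=r^{-1}$ is a diffeomorphism that is $\epsilon$-close to the identity in $C^3$. If $\mu$ has mean $m$, then $w(\mu)=r(m)$ and $\Gamma(\mu,v)=s'(v)r'(m)m(1-m)$. Taylor's formula gives
$$\Delta=-(1+O(\epsilon))\,\frac1K\sum_k(m_k-m)^2.$$
So (b) holds for small $\epsilon$, while (d) fails unless $r$ is affine on $[0,1]$.

### B. Density of saddles

Outside the Bregman class, harmful splits are not confined to special distributions. The next two results are proved in Appendix D.

**Theorem 3.** Suppose Assumptions 1 and 2 hold and each $\ell(z,\cdot)$ is real-analytic. If the conditions of Theorem 2 fail, then saddles are dense in $\mathcal P$.

For linear classification, let $z=yx$ be the feature vector multiplied by its label.

**Corollary 1.** Let $\mathcal Z$ be a ball centered at the origin of $\mathbb R^d$, and let
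$$\ell(z,w)=f(\langle z,w\rangle)+\tfrac\lambda2\|w\|^2,\qquad\lambda>0,$$
where $f$ is convex and real-analytic with $f'(0)\ne0$. Unless $f$ is affine, saddles are dense in $\mathcal P$.

## V. Guarantees at every sample size

Theorem 2 concerns the leading term. We now determine when the comparison holds exactly. Call $\psi:\mathcal W\to\mathbb R$ *conditionally positive* if
$$\iint\psi\Big(\frac{x+y}2\Big)\,d\eta(x)\,d\eta(y)\ge0$$
for every direction $\eta$ on $\mathcal W$. The proofs for this section are in Appendix E.

**Theorem 4.** Let $\ell=D_F$ on $\mathcal Z=\mathcal W$. The following are equivalent.

- (i) $G_n(\mu_1,\dots,\mu_K)\le G_n(\bar\mu,\dots,\bar\mu)$ for all $n$, $K$ and $\mu_1,\dots,\mu_K\in\mathcal P$.
- (ii) The same holds for $n=1$ and $K=2$.
- (iii) For every $m\in\mathcal W$, the function $\psi_m(w)=\langle\nabla F(w),w-m\rangle$ is conditionally positive.

For $\mathcal W=\mathbb R^d$, these conditions hold if and only if $F$ is quadratic. For $\mathcal W=(0,\infty)$, they hold if and only if $2F''(w)+wF'''(w)$ is completely monotone.

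For $F''(w)=w^{-p}$, the last function is $(2-p)w^{-p}$, so the condition is $0\le p\le2$. It includes the Gaussian, Poisson and gamma deviances, and excludes the inverse Gaussian deviance.

**Corollary 2.** Suppose Assumptions 1 and 2 hold with $\mathcal W=\mathbb R^d$, and every model equals $w(\delta_z)$ for some $z$. Then (i) holds if and only if $\ell(z,w)=\frac12\|w-\phi(z)\|_M^2+c(z)$ for some $\phi$, $c$ and constant matrix $M\succ0$.

## VI. The sign of the effect for D-SVM

### A. The 0-1 generalization error

We now treat soft-margin D-SVM, which is not smooth and is evaluated with a loss different from its training loss. Clients minimize
$$\ell(z,w)=(1-\langle z,w\rangle)_++\tfrac\lambda2\|w\|^2,\qquad\lambda>0.$$
In this section, (2) and Definition 1 are evaluated with $\ell_0(z,w)=\mathbf 1\{\langle z,w\rangle<0\}$.

For $w=w(\mu)\neq0$, let $\Pi_j=\{z:\langle z,w\rangle=j\}$. Thus $\Pi_0$ is the decision boundary and $\Pi_1$ is the margin hyperplane. Let $\sigma$ denote surface measure divided by $\|w\|$.

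Call $\mu$ *admissible* if $w(\mu)\ne0$ and $\mu$ has a bounded density $p$ of bounded support that is continuous at $\sigma$-almost every point of $\Pi_0\cup\Pi_1$. Set
$$H(\mu)=\lambda I+\int_{\Pi_1}zz^\top p\,d\sigma,\qquad B(\mu)=\int_{\Pi_0}(z-\lambda w)z^\top p\,d\sigma.$$

**Theorem 5.** Let $d\ge2$. If $\mu_1,\dots,\mu_K$ are admissible and have the same minimizer $w$, then
$$\lim_{n\to\infty}nK\,G_n(\mu_1,\dots,\mu_K)=\frac1K\sum_k\operatorname{tr}\big(H(\mu_k)^{-1}B(\mu_k)\big).$$

**Theorem 6.** Let $d\ge2$. Every admissible $\mu$ whose density has positive integral over both $\Pi_0$ and $\Pi_1$ is a saddle. The harmful and helpful splits can be chosen so that all clients have the same optimal classifier.

The proofs are in Appendices F and G.

### B. Discussion

Theorem 5 identifies the mechanism. Mass on the decision boundary creates generalization error, while mass on the margin hyperplane stabilizes the model. Under averaging, a client is stabilized only by its own margin mass. The effect of a split therefore depends on whether the two kinds of mass go to the same clients.

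These results do not contradict the upper bounds of [1], and Theorem 6 does not decide the sign for the particular splits tested there. They show that no increasing measure of the discrepancy between clients can guarantee a gain. Except for Theorem 4 and Corollary 2, the results concern large $n$ at fixed dimension. The classification remains open for losses that violate Assumption 2.

# Appendices

The proofs follow the order of the statements. Appendix B contains the two lemmas on which Theorems 2 and 3 rest.

## A. Proof of Theorem 1

Let $A$ be a finite set containing all supports. Put $\xi_k=\hat\mu_k-\mu_k$, $\bar\xi=\frac1K\sum_k\xi_k$ and $\varepsilon=\max_k\|\xi_k\|$. The $\xi_k$ are independent and centered, and
$$\mathbb E\varepsilon^3=O(n^{-3/2}),\qquad \mathbb E\,\xi_k[a]\xi_k[b]=\tfrac1n\operatorname{Cov}_{\mu_k}(a,b).$$

All models lie in the convex hull of $w(\mathcal P(A))$, a compact subset of $\mathcal W$. Taylor's formula and (1) give
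$$-\bar\xi[\ell(\cdot,\overline W)]=-\bar\xi[\ell(\cdot,\bar w)]+\frac1{K^2}\sum_{j,k}\xi_j[g_{\bar w}]^\top H(\mu_k)^{-1}\xi_k[g_{w(\mu_k)}]+O(\varepsilon^3).$$
The first term and the terms with $j\ne k$ have mean zero. Since $\mu_k[g_{w(\mu_k)}]=0$, the summand with $j=k$ has mean $\Gamma(\mu_k,\bar w)/n$. This proves (3).

For the centralized model, the quadratic term is $\|\bar\xi[g_w]\|^2_{H(\mu)^{-1}}$. Its mean is
$$\frac1{nK^2}\sum_k\operatorname{tr}\big(H(\mu)^{-1}\operatorname{Cov}_{\mu_k}(g_w)\big),$$
which gives (4). ∎

## B. Local rigidity

In this appendix, Assumptions 1 and 2 hold, and $\mathcal U\subseteq\mathcal P$ is an open set containing no saddle. Let $E_w$ be the space of functions on $\mathcal Z$ spanned by $1$ and the entries of $g_w$ and $h_w$. Put $V(\mu)=\mu[g_{w(\mu)}g_{w(\mu)}^\top]$.

**Lemma 1.** Let $\mu\in\mathcal U$. Write $w=w(\mu)$, $g=g_w$, $h=h_w$, $H=H(\mu)$ and $\Omega=H^{-1}V(\mu)H^{-1}$. For a direction $\xi$, put $u=Dw(\mu)[\xi]$ and $\dot H=DH(\mu)[\xi]=\xi[h]+\mu[\partial_uh]$. Then
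$$R:=g^\top H^{-1}hu-g^\top H^{-1}\dot HH^{-1}g-\operatorname{tr}(\Omega\,\partial_uh)\ \in\ E_w.\tag{6}$$

*Proof.* Let $b=\nabla_v\Gamma(\mu,v)|_{v=w}$ and $\Phi(\nu)=\Gamma(\nu,w)+b^\top w(\nu)$. Let $q_\mu=D^2\Phi(\mu)$, a symmetric bilinear form on directions. For fixed directions supported in $A$, it depends continuously on $\mu\in\mathcal P(A)$.

Let $\eta$ be a direction supported in the support of $\mu$. Choose real $c_k$ with $\sum_kc_k=0$ and $\sum_kc_k^2=K$, and consider the split $\mu_k=\mu+tc_k\eta$. Its averaged population model is
$$\bar w=w+\tfrac{t^2}2D^2w(\mu)[\eta,\eta]+O(t^3).$$
Hence (3) gives
$$\Delta=\tfrac{t^2}2\,q_\mu(\eta,\eta)+O(t^3).\tag{7}$$

Suppose $q_\mu$ takes both signs on two arbitrary directions. Mix into $\mu$ a little uniform mass on their supports. By continuity and (7), the result is a saddle in $\mathcal U$. This is excluded, so $q_\mu$ is semidefinite.

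Now write $\Phi(\nu)=\Psi(\nu,w(\nu))$, where
$$\Psi(\nu,x)=\operatorname{tr}\big(\nu[h_x]^{-1}\nu[g_xg^\top]\big)+b^\top x.$$
With $x=w(\nu)$ and $H_\nu=H(\nu)$, the chain rule gives
$$D\Phi(\nu)[\eta]=\eta[g^\top H_\nu^{-1}g_x]-\operatorname{tr}\big(H_\nu^{-1}\eta[h_x]H_\nu^{-1}\nu[g_xg^\top]\big)-(\nabla_x\Psi)^\top H_\nu^{-1}\eta[g_x].$$

Let $\eta$ annihilate $E_w$, and differentiate this expression at $\nu=\mu$ along $\xi$.

- The first term gives $\eta$ applied to the first two terms of $R$.
- In the second term $\eta[h]=0$, so only the derivative of that factor contributes. It gives $-\eta[\operatorname{tr}(\Omega\,\partial_uh)]$.
- The third term contributes nothing, because $\eta[g]=0$ and $\eta[h]u=0$.

Therefore $q_\mu(\eta,\xi)=\eta[R]$.

For $\xi=\eta$ we have $u=0$ and $\dot H=0$, so $q_\mu(\eta,\eta)=0$. Semidefiniteness then gives $q_\mu(\eta,\xi)=0$ for every $\xi$. Thus every finitely supported signed measure that annihilates the finite-dimensional space $E_w$ also annihilates $R$. This proves (6). ∎

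Call a finite set $A$ *rich at $w$* if no nonzero polynomial of degree at most three vanishes on $g_w(A)$. Such a set exists by Assumption 2, and it remains rich at nearby points. Call $\mu$ *regular* if its support is rich at $w(\mu)$.

**Lemma 2.** Let $\mu_0\in\mathcal U$ be regular. There are a ball $\mathcal B$ around $w(\mu_0)$, a smooth field of positive definite matrices $M$ on $\mathcal B$, and a map $\phi:\mathcal Z\to\mathbb R^d$ such that
$$g_w(z)=M(w)(w-\phi(z)),\qquad w\in\mathcal B,\ z\in\mathcal Z.\tag{8}$$

*Proof.* Let $A$ be the support of $\mu_0$, and for the moment let $g=g_{w(\mu_0)}$. By regularity, a direction $\xi$ supported in $A$ can have arbitrary moments $\xi[g]$ and $\xi[gg^\top]$. By (1), the map $\mu\mapsto(w(\mu),V(\mu))$ on $\mathcal P(A)$ is therefore a submersion at $\mu_0$.

Choose a ball $\mathcal B$ around $w(\mu_0)$ and a nonempty open set $\mathcal O$ of positive definite matrices such that each pair in $\mathcal B\times\mathcal O$ is attained by some $\mu\in\mathcal U$. Shrink $\mathcal B$ so that $A$ is rich throughout it.

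For $w\in\mathcal B$, let $P_j$ be the space of functions on $\mathcal Z$ that are polynomials of degree at most $j$ in $g=g_w$. By Assumption 2, we may compare coefficients in $P_3$.

*Step 1: The Hessian is quadratic in the gradient.* Fix $w\in\mathcal B$ and $\mu\in\mathcal U$ with $w(\mu)=w$. Let
$$\mathcal H=\{\xi[h]:\xi\text{ annihilates }P_1\}.$$
These $\xi$ induce all linear functionals on $E_w/P_1$, and such a functional is determined by its values on the entries of $h$. Hence $\dim\mathcal H=\dim(E_w/P_1)$.

For these directions, $u=0$ and $\dot H=\xi[h]$. By (6), the rule $Y\mapsto g^\top H^{-1}YH^{-1}g$ defines a linear map from $\mathcal H$ to $E_w/P_1$. It is injective by Assumption 2, and therefore surjective. It follows that $E_w\subseteq P_2$, so
$$h=M+\Lambda(g)+Q(gg^\top).\tag{9}$$
Here $M$ is a symmetric matrix, and $\Lambda$ and $Q$ are linear maps into the symmetric matrices. All three depend on $w$ but not on $z$. They are smooth in $w$, since evaluating (9) on $A$ gives a smooth linear system of full column rank.

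*Step 2: The quadratic part vanishes.* Since $\partial_ug=hu$, differentiating (9) gives, entrywise,
$$\partial_uh\equiv Q\big((hu)g^\top+g(hu)^\top\big)\pmod{P_2}.$$
Fix $p,u\in\mathbb R^d$, and put
$$y=Q(pp^\top)u,\qquad X=\tfrac12(py^\top+yp^\top).$$
Every $u$ arises from some direction $\xi$. Since $R\in E_w\subseteq P_2$, the cubic part of $R$ vanishes. Evaluating that part at $p$ gives
$$\operatorname{tr}(H^{-1}X)=2\operatorname{tr}\big(H^{-1}VH^{-1}Q(X)\big).\tag{10}$$
By (9), $H=M+Q(V)$. With this substitution, (10) holds for all $V\in\mathcal O$, and $X$ does not depend on $V$.

Fix $V\in\mathcal O$. Choose an invertible $L$ with $L^\top HL=I$ and $L^\top Q(X)L=\operatorname{diag}(\alpha_i)$. Put $x_i=(L^\top XL)_{ii}$ and $v_i=(L^\top VL)_{ii}>0$. Applying (10) at $V+tX$ gives, for small $t$,
$$\sum_i\frac{x_i}{1+t\alpha_i}=2\sum_i\frac{\alpha_i(v_i+tx_i)}{(1+t\alpha_i)^2}.$$
Equivalently,
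$$\sum_i\left[\frac{x_i}{1+t\alpha_i}+\frac{2(\alpha_iv_i-x_i)}{(1+t\alpha_i)^2}\right]=0.$$

Suppose some eigenvalue $\alpha$ is nonzero. Uniqueness of partial fractions gives
$$\sum_{i:\alpha_i=\alpha}x_i=0,\qquad\sum_{i:\alpha_i=\alpha}(\alpha v_i-x_i)=0.$$
This contradicts $v_i>0$. Hence $Q(X)=0$, and (10) reduces to $p^\top H^{-1}y=0$. As $u$ is arbitrary,
$$Q(pp^\top)H^{-1}p=0\qquad\text{for all }p.$$

Differentiate this identity in $p$ along the vector $y$. The result is
$$2Q(X)H^{-1}p+Q(pp^\top)H^{-1}y=0.$$
The first term vanishes. Multiplying by $u^\top$ gives $y^\top H^{-1}y=0$, so $y=0$. Since $p$ and $u$ were arbitrary, $Q=0$.

*Step 3: Integration.* We now have $h=M+\Lambda(g)$, $E_w=P_1$ and $H(\nu)=M(w(\nu))$. Thus $M\succ0$ and $\dot H=\partial_uM$. Moreover,
$$\partial_uh=\partial_uM+\Lambda(Mu)+(\text{terms linear in }g).\tag{11}$$
Define the trilinear form
$$N(a,b,u)=a^\top\big[(\partial_uM)b-\Lambda(Mb)u\big].$$

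The quadratic part of $R$ vanishes by (6). Evaluated at $g=Ma$, this says $N(a,a,u)=0$. So $N$ is antisymmetric in its first two arguments.

Symmetry of third derivatives gives $(\partial_uh)b=(\partial_bh)u$. Comparing constant terms using (11) shows that $N$ is symmetric in its last two arguments. Consequently,
$$N(a,b,u)=-N(b,u,a)=N(u,a,b)=-N(a,b,u),$$
and $N=0$.

Set $e=M^{-1}g$. Since $N=0$,
$$\partial_ug=Mu+\Lambda(Me)u=Mu+(\partial_uM)e.$$
Differentiating $g=Me$ also gives $\partial_ug=(\partial_uM)e+M\partial_ue$. Hence $\partial_ue=u$, so $\phi(z):=w-e$ is independent of $w\in\mathcal B$. ∎

## C. Proof of Theorem 2

The implications (b)⇒(a)⇒(c) and (e)⇒(d) are immediate. Under (d) we have $G_n=G_n^{\rm cen}$, so (4) gives (b) and the formula for $\Delta$. It remains to prove (c)⇒(e).

Let $\pi_A$ be the uniform measure on $A$. If $A$ is rich at $w(\mu)$, then $(1-\epsilon)\mu+\epsilon\pi_A$ is regular for small $\epsilon>0$. Thus every $\mu$ is a limit of regular measures within one finite simplex.

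The set $\mathcal W_0=\{w(\mu):\mu\text{ regular}\}$ is open, by the submersion property above. It is also connected. Indeed, let $\mu_s$, $0\le s\le1$, be the segment between two regular measures. By compactness, one finite set $A$ is rich throughout a neighborhood of the curve $w(\mu_s)$. For some $\epsilon_0>0$, all measures $(1-\epsilon)\mu_s+\epsilon\pi_A$ with $0<\epsilon\le\epsilon_0$ are then regular. Together with the two endpoints, they contain a path joining those endpoints.

Lemma 2 with $\mathcal U=\mathcal P$ gives (8) near every point of $\mathcal W_0$. This representation is unique. Differentiating (8) expresses $h$ as an affine function of $g$ with constant term $M$, and then $\phi=w-M^{-1}g$. By connectedness, (8) holds on all of $\mathcal W_0$ with a single $\phi$.

For regular $\mu$, the equation $\mu[g_{w(\mu)}]=0$ now gives $w(\mu)=\mu[\phi]$. Continuity extends this identity to $\mathcal P$. In particular, $\mathcal W_0$ lies in the interior of the convex hull of $\phi(\mathcal Z)$.

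Conversely, let $w$ be a point of that interior, and let $A$ be rich at $w$. For small $\epsilon>0$ we can write $w=\epsilon\pi_A[\phi]+(1-\epsilon)\nu[\phi]$ with $\nu\in\mathcal P$. Hence $w\in\mathcal W_0$, so $\mathcal W_0$ equals that interior and is convex.

Finally, $M(w)(\phi(z')-\phi(z))$ is the gradient of $\ell(z,w)-\ell(z',w)$, and the differences $\phi(z')-\phi(z)$ span $\mathbb R^d$. Each column of $M$ is therefore a gradient. Since $M$ is symmetric and $\mathcal W_0$ is convex, $M=\nabla^2F$ for some $F$. Integrating (8) gives (5). ∎

## D. Proofs of Theorem 3 and Corollary 1

*Theorem 3.* Suppose a nonempty open set contains no saddle. It contains a regular measure $\mu_0$, so Lemma 2 applies. Let $A$ be any finite set containing the support of $\mu_0$. By (8), $w(\nu)=\nu[\phi]$ for $\nu\in\mathcal P(A)$ near $\mu_0$.

The analytic implicit function theorem shows that $w(\cdot)$ is analytic in the interior of this simplex. By analytic continuation and continuity, the identity holds on all of $\mathcal P(A)$. Since $A$ is arbitrary, condition (d) holds. ∎

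*Corollary 1.* Strong convexity gives Assumption 1. The map $z\mapsto g_w(z)=f'(\langle z,w\rangle)z+\lambda w$ has Jacobian $f'(0)I$ at the origin, which gives Assumption 2.

Suppose (e) holds. Then $\phi(0)=0$, and $(1-s)\delta_0+s\delta_z$ has minimizer $s\phi(z)$. Stationarity gives
$$f'(s\langle z,\phi(z)\rangle)\,z=-\lambda\phi(z),\qquad0<s\le1.$$
Take $z\ne0$. Letting $s\to0$ shows that $\langle z,\phi(z)\rangle=-f'(0)\|z\|^2/\lambda\ne0$. Thus $f'$ is constant on an interval, and $f$ is affine by analyticity. For every other $f$, Theorem 3 applies. ∎

## E. Proofs of Theorem 4 and Corollary 2

Let $m$ be the mean of $\bar\mu$. The model $\overline W$ is the mean of all $nK$ samples, and substituting $D_F$ into (2) gives
$$G_n=\mathbb E\,\psi_m(\overline W).\tag{12}$$
The implication (i)⇒(ii) is immediate.

*(ii)⇒(iii).* Fix $m$ and a direction $\eta$. Since $\mathcal W$ is open, some $\mu\in\mathcal P$ has mean $m$ and support containing that of $\eta$. For small $t$, (12) gives
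$$G_1(\mu,\mu)-G_1(\mu+t\eta,\mu-t\eta)=t^2\iint\psi_m\Big(\frac{x+y}2\Big)\,d\eta(x)\,d\eta(y).$$
The left side is nonnegative by (ii).

*(iii)⇒(i).* Put $N=nK$, and let $A$ contain all supports. Consider the compact set of tuples $(\nu_1,\dots,\nu_N)\in\mathcal P(A)^N$ with average $\bar\mu$. On this set, maximize $\mathbb E\psi_m(\frac1N\sum_iZ_i)$, where the $Z_i\sim\nu_i$ are independent. Among the maximizers, choose one that minimizes $\sum_i\|\nu_i\|_2^2$.

Suppose two entries differ, say $\nu_1\ne\nu_2$, and replace both by their average. With $\eta=(\nu_1-\nu_2)/2$ and $S=\sum_{i\ge3}Z_i$, the objective changes by
$$\mathbb E\iint\psi_m\Big(\frac{x+y+S}N\Big)\,d\eta(x)\,d\eta(y).$$
The argument of $\psi_m$ is the midpoint of $(2x+S)/N$ and $(2y+S)/N$, both in $\mathcal W$. By (iii), the change is nonnegative. The sum of squared norms strictly decreases, which is a contradiction. The homogeneous tuple is therefore a maximizer, and (i) follows.

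*The case $\mathcal W=\mathbb R^d$.* Taking $\eta=\delta_x-\delta_y$ shows that a continuous conditionally positive function is convex. Thus $\psi_{tv}=\psi_0-t\,\partial_vF$ is convex for all $t$ and $v$. Letting $t\to\pm\infty$ shows that $\partial_vF$ is affine, so $F$ is quadratic. Conversely, if $F$ has constant Hessian $M$, the double integral equals $\frac12\|\int x\,d\eta(x)\|_M^2\ge0$.

*The case $\mathcal W=(0,\infty)$.* A smooth $\psi$ is conditionally positive if and only if the kernel $\psi''(\frac{x+y}2)$ is positive semidefinite. For necessity, take $\eta=\sum_ic_i(\delta_{x_i+\epsilon}-\delta_{x_i})/\epsilon$ and let $\epsilon\to0$. For sufficiency, integrate by parts in both variables.

We use the theorems of Bernstein and Widder [15]. For continuous $\kappa$ on $(0,\infty)$, the kernel $\kappa(\frac{x+y}2)$ is positive semidefinite exactly when $\kappa(w)=\int e^{-tw}\beta(dt)$ for a positive measure $\beta$ on $\mathbb R$. Complete monotonicity is equivalent to such a representation with $\beta$ supported on $[0,\infty)$.

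Put $\kappa=2F''+wF'''$, so that $\psi_m''=\kappa-mF'''$. Assume (iii). Letting $m\to0$ gives a representing measure $\beta$ for $\kappa$, and letting $m\to\infty$ gives $F'''\le0$. Hence $\kappa\le2F''(1)$ on $[1,\infty)$. This excludes mass of $\beta$ on $(-\infty,0)$, so $\kappa$ is completely monotone.

Conversely, suppose $\kappa$ is completely monotone. Since $(w^2F'')'=w\kappa\ge0$, the function $w^2F''$ has a limit $c\ge0$ at zero. Therefore
$$F''(w)=\frac c{w^2}+\int_0^1\tau\,\kappa(\tau w)\,d\tau.$$
By Tonelli's theorem, $F''$ is the Laplace transform of a positive measure on $[0,\infty)$. So $-F'''$ and $\psi_m''$ are completely monotone, which gives (iii). ∎

*Corollary 2.* Condition (i) implies (b) of Theorem 2. Hence (5) holds, and $\phi(z)=w(\delta_z)$ maps onto $\mathbb R^d$. The error $G_n$ equals that of $D_F$ for the laws of $\phi(Z)$, and all finitely supported laws arise in this way. Theorem 4 shows that $F$ is quadratic. The converse follows from the same identification. ∎

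## F. Proof of Theorem 5

Fix a client $k$. Write $p$ for its density, $H=H(\mu_k)$, and $Z_1,\dots,Z_n$ for its samples. Let all supports lie in the ball of radius $\rho$, and restrict $z$ to that ball.

The subgradient $g(z)=\lambda w-z\mathbf 1\{\langle z,w\rangle<1\}$ is bounded and has mean zero under each $\mu_j$. Strong convexity gives $\|W_j-w\|\le\|\hat\mu_j[g]\|/\lambda$. By Hoeffding's inequality, $\mathbb P(\|W_j-w\|>\delta)$ is exponentially small in $n$ for each $\delta>0$.

Define
$$J(v)=\sum_{i=2}^n(1-\langle Z_i,v\rangle)_++\tfrac{n\lambda}2\|v\|^2,\qquad T(a)=\arg\min_v\{J(v)-\langle a,v\rangle\}.$$
Let $U(z)$ be the client's model when $Z_1=z$, and put $D(z)=n(U(z)-T(0))$. Since $J$ is $n\lambda$-strongly convex,
$$\|D(z)\|\le\rho/\lambda,\qquad n\|T(a)-T(b)\|\le\|a-b\|/\lambda.\tag{13}$$
In particular, $T(0)$ also concentrates exponentially at $w$. Comparing the hinge with its two affine minorants gives
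$$U(z)=T(z)\ \text{ if }\langle z,T(z)\rangle\le1,\qquad U(z)=T(0)\ \text{ if }\langle z,T(0)\rangle\ge1.\tag{14}$$

We use the coordinates $z=\zeta+\tau w/\|w\|^2$ with $\zeta\in\Pi_0$, in which $dz=d\sigma(\zeta)\,d\tau$.

*Step 1: Response to a perturbation of size $\sqrt n$.* The population risk has gradient $\lambda v-\mu_k[z\mathbf 1\{\langle z,v\rangle<1\}]$. For $v$ near $w$, the boundary of this half-space is
$$\tau=1-\big\langle\zeta+w/\|w\|^2,\,v-w\big\rangle+O(\|v-w\|^2).$$
Dominated convergence shows that the gradient is differentiable at $w$, with derivative $H$.

For fixed $u$, the remainder in the linearization of one hinge term between $w$ and $w+u/\sqrt n$ is $O(n^{-1/2})$. It vanishes outside an event of probability $O(n^{-1/2})$. The sum of these remainders therefore has variance tending to zero, and
$$J(w+u/\sqrt n)-J(w)=\langle\gamma_n,u\rangle+\tfrac12u^\top Hu+o_P(1),\qquad\gamma_n=n^{-1/2}\sum_{i\ge2}g(Z_i).$$

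The Basic Corollary of [16] states that if convex random functions have such a pointwise expansion, with $H\succ0$ and $\gamma_n$ bounded in probability, then their minimizers equal $-H^{-1}\gamma_n+o_P(1)$. Apply it with and without the extra term $-\langle a,u\rangle$. The bound (13) allows us to take expectations, so
$$\sqrt n\,\mathbb E[T(\sqrt n\,a)-T(0)]\to H^{-1}a.\tag{15}$$

*Step 2: Response to one sample.* We show that, for fixed $z$,
$$n\,\mathbb E[T(z)-T(0)]\to H^{-1}z.\tag{16}$$

Since $\mu_k[g]=0$ and $w\ne0$, the half-space $C=\{x:\langle x,w\rangle\le1-\beta\}$ has positive probability for some $\beta>0$. In $J$, replace the hinge terms of the samples in $C$ by $1-\langle Z_i,v\rangle$. Call the resulting minimizer map $\tilde T$. It has the Lipschitz bound in (13).

The two convex objectives agree in a fixed neighborhood of $w$. With probability tending to one, it follows that $\tilde T(a)=T(a)$ for all $\|a\|\le\rho\sqrt n$.

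Let $S$ be the sum of the $Z_i$, $i\ge2$, that lie in $C$. Condition on their indices and on the remaining samples. Then $\tilde T(a)$ is a fixed function of $S+a$. The sum $S$ has $N$ independent, identically distributed terms with a bounded density, and $N/n\to\mu_k(C)$ in probability.

For summands with a bounded density and finite variance, the density of the standardized sum converges uniformly to the Gaussian density [17, Theorem 19.1]. Scheffé's lemma gives convergence in total variation. The expected total variation distance between the conditional laws of $S$ and $S+jz$ is therefore at most $c\delta+o(1)$, uniformly over $0\le j\le\delta\sqrt n$. Here $c$ does not depend on $\delta\in(0,1)$.

Put $r_j=n\,\mathbb E[\tilde T((j+1)z)-\tilde T(jz)]$. The random vectors being averaged, including the factor $n$, are bounded by $\rho/\lambda$. Hence $\|r_j-r_0\|\le c'\delta+o(1)$ over the same range. With $m=\lfloor\delta\sqrt n\rfloor$, telescoping, (13) and (15) give
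$$\frac1m\sum_{j<m}r_j=\frac nm\,\mathbb E[\tilde T(mz)-\tilde T(0)]\to H^{-1}z.$$
Letting $\delta\to0$ proves (16). Together with (13) and (14), it yields
$$\mathbb ED(z)\to H^{-1}z\,\mathbf 1\{\langle z,w\rangle<1\}\qquad(z\notin\Pi_1).\tag{17}$$

*Step 3: Crossing the decision boundary.* Let $a(\cdot)$ be a vector field that is bounded by $L$ and is $L$-Lipschitz on $\{|\langle z,w\rangle|\le\frac12\}$. We claim that, as $v\to w$ and $s\downarrow0$,
$$\frac1s\int\big[\ell_0(z,v)-\ell_0(z,v+sa(z))\big]p(z)\,dz=\int_{\Pi_0}\langle z,a(z)\rangle p\,d\sigma+o(1),\tag{18}$$
uniformly over such fields.

To see this, suppose $s\le\delta$ and $\|v-w\|\le\delta$, and fix $\zeta$. The integrand vanishes outside a $\tau$-interval of length $O(s)$ that lies within $O(\delta)$ of zero. On that interval, $\langle z,a(z)\rangle=\langle\zeta,a(\zeta)\rangle+O(\delta)$. Replacing the first quantity by the second changes the indicators on a set of length $O(s\delta)$.

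After the replacement, the difference of indicators describes an interval of signed length $s\langle\zeta,a(\zeta)\rangle(1+O(\delta))$. The normalized $\tau$-integral is thus
$$\langle\zeta,a(\zeta)\rangle p(\zeta)+O(\delta+\omega_\delta(\zeta)),$$
where $\omega_\delta(\zeta)$ is the oscillation of $p$ within distance $O(\delta)$ of $\zeta$. Admissibility and dominated convergence prove (18).

*Step 4: Conclusion.* Let $W^\circ$ be the server's model with $W_k$ replaced by $T(0)$, and put $s=1/(nK)$. Let $Z,Z'\sim\mu_k$ be independent of each other and of the data. By symmetry among the client's samples, the $k$th expectation in (2) is
$$e_k=\mathbb E\big[\ell_0(Z,W^\circ+sD(Z'))-\ell_0(Z,W^\circ+sD(Z))\big].$$

Outside an exponentially unlikely event, $W^\circ$ and $T(0)$ lie in any prescribed neighborhood of $w$. By (13) and (14), the field $D$ then satisfies the hypotheses of Step 3. Apply (18) to $D$ and to the constant field $D(Z')$, and subtract:
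$$nKe_k=\int_{\Pi_0}\langle z,\mathbb ED(z)-\mathbb ED(Z')\rangle p\,d\sigma+o(1).$$

By (17), bounded convergence and $\mu_k[g]=0$, we have $\mathbb ED(Z')\to\lambda H^{-1}w$. Hence
$$nKe_k\to\int_{\Pi_0}z^\top H^{-1}(z-\lambda w)\,p\,d\sigma=\operatorname{tr}\big(H^{-1}B(\mu_k)\big).$$
Averaging over $k$ completes the proof. ∎

## G. Proof of Theorem 6

Write $w=w(\mu)$, $H=H(\mu)$ and $B=B(\mu)$. Each $\Pi_j$ contains a point at which $p$ is continuous and positive. Choose small balls $\mathcal B_j$ around these points on which $p$ is bounded away from zero, and which lie on opposite sides of $\{\langle z,w\rangle=\frac12\}$.

We perturb $p$ by continuous functions $\eta$ with compact support in $\mathcal B_0\cup\mathcal B_1$ that satisfy
$$\int\eta\,dz=0,\qquad\int z\,\mathbf 1\{\langle z,w\rangle<1\}\,\eta\,dz=0.\tag{19}$$
For small $t$, the density $p+t\eta$ is then admissible with minimizer $w$.

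Any such continuous function can be corrected to satisfy (19) by adding a function supported in $\mathcal B_0\setminus\Pi_0$, because $1$ and the coordinates of $z$ are linearly independent there. The correction changes no values on either hyperplane.

Start with a nonnegative bump at the center of $\mathcal B_1$, and correct it to obtain $\eta_1$. This function vanishes on $\Pi_0$. Moreover,
$$Y=\int_{\Pi_1}zz^\top\eta_1\,d\sigma\succ0,$$
since an open piece of $\Pi_1$ spans $\mathbb R^d$.

Put $A=H^{-1}YH^{-1}\succ0$. As $d\ge2$, the polynomial $z^\top A(z-\lambda w)$ does not vanish identically on $\mathcal B_0\cap\Pi_0$. We can therefore choose $\eta_0$, supported in $\mathcal B_0$ and satisfying (19), such that
$$X=\int_{\Pi_0}(z-\lambda w)z^\top\eta_0\,d\sigma\qquad\text{satisfies}\qquad\operatorname{tr}(AX)\ne0.$$

Take real $c_k$ with $\sum_kc_k=0$ and $\sum_kc_k^2=K$, and give client $k$ the density $p+tc_k(\eta_1+s\eta_0)$. By Theorem 5,
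$$\begin{aligned}\Delta&=\frac1K\sum_k\operatorname{tr}\big((H+tc_kY)^{-1}(B+tc_ksX)\big)-\operatorname{tr}(H^{-1}B)\\&=t^2\big[\operatorname{tr}(AYH^{-1}B)-s\operatorname{tr}(AX)\big]+O(t^3).\end{aligned}$$
The bracket takes both signs as $s$ varies. For either choice of sign, letting $t\to0$ gives splits whose density ratios are arbitrarily close to one. ∎
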